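# On the sample complexity of joint training in two-stage recommender systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Large recommenders work in two stages: $N$ lightweight *nominators* each propose a candidate from a pool of $k$ items, and a *ranker* serves one of them. Standard ways of training the nominators separately can fail, which has motivated a search for joint training methods. We determine how much any such method can learn from the served items and their rewards, and find a sharp threshold at one half. Independently trained nominators attain half of the optimal reward in polynomially many rounds. For $k\ge N$, any larger fixed fraction below one takes $k^{\Theta(\sqrt N)}$ rounds. The lower bound applies to every training rule, even when the ranker is perfect and the nominators are capable of satisfying every user. More generally, coming within $\varepsilon$ of the optimum takes a number of rounds exponential in $\min\{k/\varepsilon,\sqrt{N/\varepsilon},N\}$, up to logarithmic factors in the exponent. The matching algorithm uses signed importance weights.

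## 1 Introduction

An online platform cannot run its best model on every item for every user. It therefore lets several cheap nominators propose candidates, and reserves the expensive ranker for choosing among them. A nominator is useful only when it offers something better than the others do, and it receives no feedback on candidates that the ranker rejects.

Hron et al. [1] showed that these interactions matter. The ranker can be trained as if it were alone, but two natural nominator objectives, 'training-on-all' and 'training-on-own', can both incur linear regret. They also observed that training the joint policy directly [2] involves exponentially many candidate sets, and that importance weighting does not identify the best correction to the nominator objective. The exponential variance of end-to-end training remains a practical obstacle [3].

This leaves a basic question open. Is there a rule that trains the nominators well from the feedback a two-stage system produces? We answer it in the worst case, for the bandit protocol of [1] with fixed disjoint pools. Our main contributions are:

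1. We show that half of the optimal reward is the exact limit of sample-efficient training. An independent rule attains it (Proposition 1). With large pools, no joint rule exceeds it by a constant within $k^{o(\sqrt N)}$ rounds (Proposition 2).

2. We extend the lower bound to all pool sizes and accuracies (Proposition 3). Even with two items per pool, accuracy $\varepsilon$ requires $e^{\Omega(1/\varepsilon)}$ rounds once $N\ge1/\varepsilon$.

3. We construct signed importance weights that match these bounds up to logarithmic factors in the exponent (Proposition 4). At fixed accuracy and for large pools, the cost of joint training is $k^{\Theta(\sqrt N)}$, although there are $k^N$ candidate sets.

## 2 Two-stage recommender systems

The items are divided into disjoint pools $\mathcal A_1,\dots,\mathcal A_N$ of size $k\ge2$, and $K=Nk$. Contexts $x_t$ and reward vectors $(r_{ta})_a\in[0,1]^K$ are i.i.d. across rounds, with $f^\star(x,a)=\mathbb E[r_a\mid x]$.

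Nominator $n$ sees only some of the features in $x_t$. In each round it proposes exactly one candidate $a_{n,t}\in\mathcal A_n$. The ranker sees all the features and serves an item $a_t$ from $\mathcal C_t=\{a_{1,t},\dots,a_{N,t}\}$. The nominators then observe $a_t$ and $r_t=r_{ta_t}$.

Each nominator has a finite class $\Pi_n$ of policies mapping its features to its pool. With $\Pi=\prod_n\Pi_n$, the best achievable system has value
$$V^\star=\max_{\pi\in\Pi}\ \mathbb E\max_n f^\star(x,\pi_n(x)).$$
We write $\pi^\star$ for a maximizer.

A **training rule** is any randomized procedure that selects all $N$ candidates using the past feedback and the past and current features of all the nominators. It may coordinate the nominators, play outside $\Pi$, and use unlimited computation. It does not see the ranker's private features or scores. Its average reward is $\bar r_T=T^{-1}\mathbb E\sum_{t\le T}r_t$.

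The ranker is a black box with a regret guarantee. By [1, Proposition 1], a single-stage guarantee that is robust to adaptively chosen contexts suffices.

**Assumption 1.** There is a known $b\ge0$ such that, under every training rule, the gaps $\Delta_t=\max_{a\in\mathcal C_t}f^\star(x_t,a)-f^\star(x_t,a_t)$ satisfy $\mathbb E\sum_{i\le t}\Delta_i\le b\sqrt t$ for all $t\le T$.

The **sample complexity** $T^\star(\varepsilon)$ is the least $T$ for which some training rule guarantees $\bar r_T\ge V^\star-\varepsilon$ on every instance with $b\le K$ and $\log|\Pi|\le K$. These two restrictions only shorten the statements, and the propositions give the general dependence. Throughout, $c$ and $C$ are positive absolute constants.

## 3 Comparing independent and joint training

Our main result is the following.

**Theorem 1.**

*(i) For $\varepsilon\in(1/2,1]$, we have $T^\star(\varepsilon)\le\big(K/(\varepsilon-1/2)\big)^C$, attained by independent training.*

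*(ii) For every $\varepsilon\in(0,1/2)$ there are $c_\varepsilon,C_\varepsilon>0$ such that, for all sufficiently large $N$ and all $k\ge N$,*
$$k^{c_\varepsilon\sqrt N}\le T^\star(\varepsilon)\le k^{C_\varepsilon\sqrt N}.$$
*The lower bound holds on instances with $V^\star=1$ and $b=0$.*

*(iii) For all $N\ge1$, $k\ge2$ and $\varepsilon\in(0,1/4]$,*
$$c\,e^{cD}\le T^\star(\varepsilon)\le\varepsilon^{-3}K^{CD\log(1/\varepsilon)},\qquad D=\min\Big\{\frac k\varepsilon,\sqrt{\frac N\varepsilon},N\Big\}.$$
*If $k\ge8N^2$, the lower bound improves to $cK^{cD}$.*

The theorem is assembled from Propositions 1–4 at the end of Section 4.

### 3.1 What independent training achieves

In **'training-on-wins'**, each nominator maximizes the reward earned by its own served items. It runs a private copy of Exp4. For adaptively chosen payoffs in $[0,1]$, the expected total payoff of Exp4 is at least that of any fixed policy in $\Pi_n$, minus $\sqrt{2kT\log|\Pi_n|}$ [4, Theorem 4.2].

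With probability $\gamma$, the nominator proposes a uniformly random item and reports payoff zero to Exp4. Otherwise it follows Exp4 and reports $r_t\mathbb 1\{a_t\in\mathcal A_n\}$. The analysis adapts the standard argument for valid utility games [5, 6].

**Proposition 1.** *For a suitable $\gamma$, 'training-on-wins' satisfies*
$$\bar r_T\ge\frac{V^\star}2-3N\sqrt{\frac{k\,(1+b\sqrt T+\log|\Pi|)}{T}}.$$

**Proof.** We may assume that the square root is below one. Take $\gamma=\sqrt{k(1+b\sqrt T)/T}$. Write $m_t=\max_{a\in\mathcal C_t}f^\star(x_t,a)$ and $v_{n,t}=f^\star(x_t,\pi_n^\star(x_t))$.

Suppose that nominator $n$ alone switches to $\pi_n^\star(x_t)$ in round $t$, and let $\Delta_{n,t}$ be the ranker's gap on the resulting candidate set. If the ranker serves the new item, the nominator's mean payoff is $v_{n,t}$. Otherwise $\Delta_{n,t}\ge(v_{n,t}-m_t)_+$. In either case the mean payoff is at least $(v_{n,t}-m_t)_+-\Delta_{n,t}$.

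Exploration makes this switch with probability $\gamma/k$, independently of everything else. Hence $\sum_t\mathbb E\Delta_{n,t}\le kb\sqrt T/\gamma$. The actual payoffs of the nominators sum to $r_t$, so adding their Exp4 guarantees gives
$$T\bar r_T\ge\sum_t\mathbb E\big[\max_n v_{n,t}-m_t\big]-N\Big(\sqrt{2kT\log|\Pi|}+\gamma T+\frac{kb\sqrt T}{\gamma}\Big).$$
Substitute $\mathbb E\max_nv_{n,t}=V^\star$ and $\sum_t\mathbb Em_t\le T\bar r_T+b\sqrt T$, and rearrange. ∎

### 3.2 What joint training cannot achieve

#### Setup

We hide a good candidate set among the $k^N$ possibilities. The difficulty is that good candidates tend to reveal themselves, both by raising the reward and by being served more often. We cancel both effects by mixing different types of users.

Fix *planted* items $a_n^\star\in\mathcal A_n$. A **word** is a finite, possibly empty, string over $\{\star,\circ\}$. A distribution $\mu$ on words generates a user as follows.

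1. Draw $w=w_1\cdots w_m\sim\mu$ and independent uniform indices $n_1,\dots,n_{m+1}\in[N]$.
2. For $i\le m$, let block $i$ be $\{a^\star_{n_i}\}$ if $w_i=\star$, and $\mathcal A_{n_i}\setminus\{a^\star_{n_i}\}$ if $w_i=\circ$. Items in these blocks have reward one. All others have reward zero.
3. The ranker lists the blocks in turn, then $\mathcal A_{n_{m+1}}$, then the remaining items, keeping first occurrences. It serves the earliest candidate in this list.

This ranker always serves a best candidate, so $b=0$. The nominators' features are constant, and $\Pi_n$ consists of the $k$ constant policies.

These instances fit the linear model of [1]. The items of a pool can be distinct points on the unit circle, with the reward and list position as further coordinates visible only to the ranker. A linear nominator with two features can then select any item.

Ties are also inessential. Use Bernoulli rewards with means $(1-\zeta)r_a+\zeta(1-\mathrm{pos}(a)/K)$, where $\mathrm{pos}(a)\in[K]$ is the list position. The served item is now the unique best candidate, and the feedback distribution changes by at most $\zeta$ per round.

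Consider a candidate set in which a fraction $q$ of the candidates are planted, and put $p=1-q$. Independently, each $\star$ block misses the candidate set with probability $p$, and each $\circ$ block with probability $q$. Let $j(i)$ and $d(i)$ count the letters $\star$ and $\circ$ before position $i$, and define
$$F_w(q)=\sum_{i:\,w_i=\star}p^{j(i)}q^{d(i)},\qquad G_w(q)=\sum_{i:\,w_i=\circ}p^{j(i)}q^{d(i)}.$$
Given $w$, a particular candidate is served with reward one with probability $F_w(q)/N$ if it is planted, and $G_w(q)/N$ otherwise. When the reward is zero, the served candidate is uniform. Note that $F_w(1)=\mathbb 1\{w\text{ contains }\star\}$.

Extend $F$ and $G$ linearly to finite nonnegative measures on words. We say that $\mu$ **realizes** a function $\psi$ **at level** $v$ if
$$F_\mu(q)=v+\psi(q),\qquad G_\mu(q)=v\qquad\text{for all }q\in[0,1].$$
Realizations can be added and scaled by nonnegative numbers. From now on, $Q\sim\mathrm{Bin}(N,1/k)/N$.

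**Lemma 1.** *If a probability measure realizes $\psi$ at level $v$, then $V^\star\ge v+\psi(1)$. For every training rule, some choice of planted items gives*
$$\bar r_T\le v+T\,\mathbb E\big[Q|\psi(Q)|\big].$$

**Proof.** The planted set has value $F_\mu(1)=v+\psi(1)$.

Since $v=G_\mu(0)$ is the probability that a word contains $\circ$, we have $v\in[0,1]$. Define *null feedback* to be a uniformly random candidate together with an independent Bernoulli$(v)$ reward. Relative to it, the actual feedback adds probability $\psi(q)/N$ to each of the $qN$ outcomes (planted candidate, reward one). It subtracts $q\psi(q)/N$ from each of the $N$ outcomes with reward zero. The total variation distance is therefore $q|\psi(q)|$.

Couple the actual and null runs until their first disagreement. They disagree within $T$ rounds with probability at most $\sum_t\mathbb E_{\rm null}[q_t|\psi(q_t)|]$, where $q_t$ is the planted fraction in round $t$.

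Now choose the planted items uniformly at random. The null run is independent of them, so each $q_t$ has the law of $Q$. Null rewards have mean $v$. The claim thus holds on average over the planted items, and hence for some choice of them. ∎

We need a realizable $\psi$ that is large at one and nearly zero at the likely values of $Q$. For a finite list $y$ of numbers in $(0,1/2]$, let
$$B_y(z)=\prod_i\frac{z-y_i}{z+y_i},\qquad \Theta_y(q)=\prod_i\min\Big\{1,\frac{3|q-y_i|}{q+y_i}\Big\}.$$
The cost of imposing the zeros $y_i$ will depend only on their *sum*. This is the source of the rates in Theorem 1. A budget $\sigma$ pays for about $k\sigma$ zeros at $1/k$, or about $\sqrt{N\sigma}$ zeros at $1/N,2/N,\dots$.

Precisely, let $\ell=\lceil\min\{\sqrt{N\sigma},N/2\}\rceil$. Lemma 2 (Appendix A) gives a list with $\sum_iy_i\le\sigma$ and
$$\mathbb E[Q\,\Theta_y(Q)]\le\tau(\sigma):=\min\Big\{\Big(\frac{eN}{k\ell}\Big)^{\ell},\ 5\exp\Big(-\frac{\min\{k\sigma,\sqrt{N\sigma},N\}}{3600}\Big)\Big\}.\tag{1}$$

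#### Results

An equal mixture of the words $\star$ and $\circ\star$ realizes $q/2$ at level $1/2$. This population has the right gap, but its planted items are easy to detect. The next proof hides them by changing only an $O(\delta)$ fraction of the users.

**Proposition 2.** *Let $0<\delta\le1/9$ and $T\le\delta/(2\tau(\delta/2))$. For every training rule, there is an instance with $b=0$ and $V^\star=1$ on which $\bar r_T\le1/2+3\delta$.*

**Proof.** Take $y$ from (1) with $\sigma=\delta/2$, and set
$$\psi(z)=\frac{z^2}{z+\delta}B_y(z).$$
Expanding at infinity shows that the polynomial part of $\psi$ is $z-\kappa$, where $\kappa=\delta+2\sum_iy_i\le2\delta$. On the circle $|z+\delta|=\delta$, Lemma 3 gives $|\psi(z)|\le\sqrt3\,|z|^2/\delta$.

We realize $\psi$ by adding three measures.

- Unit masses on $\star$ and $\circ\star$ realize $q$ at level $1$.
- Mass $\kappa$ on $\circ$ realizes $-\kappa$ at level $\kappa$.
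- Lemma 4 realizes $\psi(q)-(q-\kappa)$ at a level $S\le4\sqrt3\,\delta\le7\delta$. Its only word without a $\star$ is $\circ$, which has mass at most $S$.

The total mass $\nu$ on $\circ$ satisfies $\kappa\le\nu\le\kappa+S\le1$. Remove mass $\nu$ from each of the words $\circ$ and $\star$. This lowers both $F$ and $G$ by $\nu$. The resulting nonnegative measure realizes $\psi$ at level $v_0=1+\kappa+S-\nu\in[1,1+7\delta]$.

Every remaining word contains a $\star$. The total mass is therefore $Z=v_0+\psi(1)$, and after dividing by $Z$ we have $V^\star=1$. Moreover,
$$\psi(1)\ge(1-\delta)\Big(1-2\sum_iy_i\Big)\ge1-2\delta.$$
The normalized measure thus realizes $\psi/Z$ at level
$$\frac{v_0}{v_0+\psi(1)}\le\frac{1+7\delta}{2+5\delta}\le\frac12+\frac{9\delta}4.$$
Finally, $|\psi|/Z\le|B_y|\le\Theta_y$ on $[0,1]$. Lemma 1 and (1) give $\bar r_T\le1/2+9\delta/4+\delta/2$. ∎

Since $V^\star=1$, the expected two-stage regret of [1], measured against the best item in the whole catalog, is at least $(1/2-3\delta)T$ on these instances. All of it is nominator regret, although suitable nominators would have none.

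Accepting a smaller gap gives a larger budget of zeros.

**Proposition 3.** *Let $L\ge1$ be an integer and $T\le1/(2\tau(L))$. For every training rule, there is an instance with $b=0$ on which $\bar r_T\le V^\star-1/(444L)$.*

**Proof.** Take $y$ from (1) with $\sigma=L$, and set
$$\psi(z)=z^2\Big(\frac1L\sum_{i=0}^{L-1}z^i\Big)\Big(\frac{1+z}2\Big)^{32L}\frac{B_y(z)}{B_y(1)}.\tag{2}$$
Then $\psi(1)=1$. By Lemma 5, the polynomial part $P(z)=\sum_{d\le33L+1}\alpha_dz^d$ satisfies $\sum_d|\alpha_d|\le6$. By Lemmas 4 and 5, $\psi-P$ is realized by a measure of mass at most $6$.

Either sign of the monomial $q^d$ can be realized with mass at most $d+2$:

| Words, each with unit mass | $F$ | $G$ |
|---|---|---|
| $\circ^d\star$, and $\star\circ^i$ for $0\le i<d$ | $d+q^d$ | $d$ |
| $\circ$, $\circ^d$, and $\star\circ^i\star$ for $0\le i<d$ | $d+1-q^d$ | $d+1$ |

Indeed, $\circ^d$ and $\circ^d\star$ both have $G=\sum_{i<d}q^i$, and have $F=0$ and $F=q^d$ respectively. The words $\star\circ^i$ and $\star\circ^i\star$ both have $G=1-q^i$, and have $F=1$ and $F=1+pq^i$ respectively.

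Hence $\psi$ is realized with mass at most $6(33L+3)+6\le222L$. Divide by $222L$ and put the remaining probability on the empty word. This realizes $\psi/(222L)$ at some level $v$.

Lemma 5 gives $|\psi|\le\Theta_y$ on $[0,1]$. Lemma 1 and (1) now yield $V^\star\ge v+1/(222L)$ and $\bar r_T\le v+1/(444L)$. ∎

To summarize, the feedback itself limits what the nominators can learn. No change of objective or coordination scheme removes this limit.

## 4 Learning the joint optimum with signed weights

Evaluating a policy $\pi$ from uniformly random nominations by ordinary importance sampling requires weights of size $k^N$. We reduce them in two steps.

First, we *smooth* the target. Each nominator follows $\pi_n$ with probability $\rho$ and otherwise proposes a uniform item, independently of the others. Let $V_\eta(\pi)$ be the expected mean reward of the best candidate when $\rho=1-\eta$. The best item proposed by $\pi^\star$ survives with probability at least $1-\eta$, so $V_\eta(\pi^\star)\ge V^\star-\eta$.

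The likelihood ratio of the smoothed policy with respect to uniform nominations is
$$\prod_n(1+\rho\xi_n)=\sum_i\rho^ie_i(\xi),\qquad \xi_n=k\,\mathbb 1\{a_{n,t}=\pi_n(x_t)\}-1,$$
where $e_i$ is the $i$th elementary symmetric polynomial.

Second, we discard the high-order terms and adjust the remaining coefficients:
$$W_t(\pi)=\sum_{i=0}^{d}\lambda_ie_i(\xi).$$
Lemma 6 supplies coefficients with $|\lambda_i|\le2$ and
$$d\le124\min\{ku,\sqrt{Nu},N\},\qquad u=\eta^{-1}\log(2/\eta).\tag{3}$$

The training rule nominates uniformly for $T_0$ rounds. It then deploys the smoothed version of a policy $\hat\pi\in\Pi$ that minimizes
$$\hat L(\pi)=\frac1{T_0}\sum_{t\le T_0}W_t(\pi)(1-r_t).$$

**Proposition 4.** *Let $\eta\in(0,1/2]$ and $T_0=\big\lceil16\eta^{-2}K^{2d}\big(b+\sqrt{2\log(2|\Pi|)}\big)^2\big\rceil$. If $T\ge T_0/\eta$, then $\bar r_T\ge V^\star-7\eta$.*

**Proof.** **(I) Bias.** Fix a context $x$ and a threshold $\theta\in[0,1]$. Call an item *good* if $f^\star(x,a)>\theta$, and let $h_n$ be the fraction of good items in $\mathcal A_n$. The smoothed policy proposes no good item with probability
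$$g(\rho)=\prod_{n:\ \pi_n(x)\text{ good}}(1-h_n)(1-\rho)\prod_{n:\ \pi_n(x)\text{ not good}}(1-h_n+h_n\rho),\tag{4}$$
where $h_n\ge1/k$ in the first product.

Write $g(\rho)=\sum_ig_i\rho^i$ and $m_t=\max_{a\in\mathcal C_t}f^\star(x_t,a)$. Comparing coefficients in the likelihood ratio identity shows that, under uniform nominations,
$$g_i=\mathbb E\big[e_i(\xi)\mathbb 1\{m_t\le\theta\}\mid x_t=x\big].$$
Lemma 6 gives $|\sum_{i\le d}\lambda_ig_i-g(1-\eta)|\le\eta$. Integrating over $\theta$ and $x$,
$$\big|\mathbb E[W_t(\pi)(1-m_t)]-(1-V_\eta(\pi))\big|\le\eta.$$

**(II) Estimation.** Since $|e_i(\xi)|\le K^i$, we have $|W_t(\pi)|\le4K^d$. The variable $W_t(\pi)(1-r_t-\Delta_t)$ obeys the same bound, and its mean given the past is $\mathbb E[W_t(\pi)(1-m_t)]$.

Apply Hoeffding's lemma conditionally in each round, followed by the usual bound on the maximum of $2|\Pi|$ sub-Gaussian variables. Assumption 1 controls the terms involving $\Delta_t$. Together these give
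$$\mathbb E\max_\pi\big|\hat L(\pi)-(1-V_\eta(\pi))\big|\le\eta+4K^d\,\frac{\sqrt{2\log(2|\Pi|)}+b}{\sqrt{T_0}}\le2\eta.$$
Thus $\mathbb EV_\eta(\hat\pi)\ge V_\eta(\pi^\star)-4\eta\ge V^\star-5\eta$. The exploration phase lowers the average reward by at most $T_0/T\le\eta$, and the ranker by at most $b/\sqrt T\le\eta$. ∎

**Proof of Theorem 1.** Part (i) follows from Proposition 1, because $V^\star/2\ge V^\star-1/2$. The upper bounds in (ii) and (iii) follow from Proposition 4 and (3) with $\eta=\varepsilon/7$. In (ii) we also use $K\le k^2$.

For the lower bound in (ii), choose $\delta\le1/9$ with $3\delta<1/2-\varepsilon$. In (1), with $\sigma=\delta/2$, we have $\ell\ge\sqrt{\delta N/2}$. For large $N$ and $k\ge N$,
$$\frac{k\ell}{eN}\ge\frac{\sqrt{\delta k/2}}e\ge k^{1/4}.$$
Proposition 2 gives $T^\star(\varepsilon)\ge(\delta/2)k^{\ell/4}$.

For (iii) with $\varepsilon\le1/500$, apply Proposition 3 with $L=\lfloor1/(500\varepsilon)\rfloor$. For $1/500<\varepsilon\le1/4$, apply Proposition 2 with $\delta=1/16$. In both cases $T^\star(\varepsilon)\ge c/\tau(\sigma)$ for some $\sigma\ge c/\varepsilon$. The second term in (1) gives the general bound. If $k\ge8N^2$, the first term is at most $k^{-\ell/2}$ with $\ell\ge cD$, which gives the improvement. ∎

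The theorem also shows that two small changes to the protocol have a large statistical value.

1. **Switching nominators off.** Suppose nominators may stay silent. For context-free policies and a perfect ranker, the bandit algorithm of [7] then approaches $(1-1/e)V^\star$ in polynomially many rounds. By Proposition 2, this is impossible when every nominator must propose.

2. **Logging rejected candidates.** Let $k=2$, and suppose the ranker logs $f^\star(x_t,a)$ for every candidate. Let $J_\theta$ count the nominators with $a_{n,t}=\pi_n(x_t)$ and $f^\star(x_t,a_{n,t})>\theta$. Under uniform nominations, $(-1)^{J_\theta}$ has mean one if $\pi$ proposes no good item, and zero otherwise. So $\int_0^1(-1)^{J_\theta}d\theta$ is a bounded unbiased estimate of the loss, as in lossy population recovery [8]. The argument of Proposition 4 then needs only $O(\varepsilon^{-3}\log(2|\Pi|))$ rounds, compared with $e^{\Omega(\min\{1/\varepsilon,N\})}$ without these logs.

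## 5 Other related work

**Training two-stage systems.** The negative results of [1, 9] concern particular algorithms. Ma et al. [2] train nominators by policy gradients through the ranker. Kiyohara et al. [3] reduce the variance of this approach by marginalizing over candidate sets. Their guarantee concerns identifying the top items for each context, which nominators with restricted features may be unable to represent.

**Bandits with maximum rewards.** Efficient algorithms for this reward structure compete with a $1-1/e$ fraction of the optimum, using more freedom in the sets they play [7, 10]. The closest lower bound is due to Simchowitz et al. [11]. It forces exhaustive search over subsets, but its gap is exponentially small in the subset size. They ask whether combinatorial sample complexity can be avoided at moderate gaps. Theorem 1 answers the analogous question when one item is chosen from each pool and a ranker marks the winner. Their own model allows arbitrary subsets and breaks ties uniformly.

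**Hidden optima.** Planting a solution and flattening the objective near typical queries is the template behind query lower bounds for submodular maximization [12]. Those constructions need only preserve submodularity. Here the objective must be an expected maximum over a population of users, and the identity of the winner must also be uninformative. The word construction achieves both.

**Polynomial extrapolation.** The scale $\sqrt N$ is familiar from approximate inclusion–exclusion [13] and from learning choice models on small slates [14]. Those results restrict the size of the observed sets, whereas every query here has full size and could be optimal. Adaptive intersection queries, a different form of access, are studied in [15]. Our use of complex analysis to obtain bounded signed estimators follows the approach of population recovery [8, 16]. The first-order weight $1+\sum_n\xi_n$ is the pseudoinverse estimator of [17].

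## 6 Discussion

Our **first contribution** is a limit on all nominator training rules. From served items and their rewards, sample-efficient joint training has the same worst-case approximation ratio as independent training. Our **second contribution** is to determine the cost of exceeding that ratio, with an estimator that nearly attains it.

These are worst-case statements with unoptimized constants, and they do not preclude gains from joint training on benign data. They assume fixed disjoint pools, so they do not cover the learned allocations proposed in [1]. The algorithm of Section 4 searches over $\Pi$ and is not computationally efficient.

Three problems remain open: (i) the optimal rate when pools can be reallocated or nominators switched off; (ii) the effect of serving several items per round; (iii) the logarithmic factors in the exponent of Theorem 1(iii).

## A Auxiliary lemmas

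**Lemma 2.** *For every $\sigma>0$, there is a possibly empty list $y$ in $(0,1/2]$ with $\sum_iy_i\le\sigma$ that satisfies (1).*

**Proof.** First take $y_i=i/N$ for $1\le i<\ell$. These numbers are at most $1/2$, and their sum is at most $(\ell-1)^2/N\le\sigma$. The quantity $Q\Theta_y(Q)\le1$ vanishes unless $NQ\ge\ell$. Its mean is therefore at most
$$\binom N\ell k^{-\ell}\le\Big(\frac{eN}{k\ell}\Big)^\ell.$$
If $k\ell\ge e^2N$, this is at most $e^{-\ell}$, which also meets the second bound in (1).

Otherwise $N/k>\ell/e^2$. Consider the list of $\lfloor k\sigma\rfloor$ copies of $1/k$. When $|kQ-1|\le1/9$, each factor of $\Theta_y(Q)$ is at most $1/3$. The Chernoff bound gives
$$\mathbb E\,\Theta_y(Q)\le3^{-\lfloor k\sigma\rfloor}+2e^{-N/(243k)}\le3e^{-k\sigma}+2e^{-\ell/1800}.$$
This meets the second bound because $\ell\ge\frac12\min\{\sqrt{N\sigma},N\}$. Use the better of the two lists. ∎

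Let $\Gamma_\delta$ be the circle $|z+\delta|=\delta$. On it,
$$\operatorname{Re}z=-|z|^2/(2\delta).\tag{5}$$
We also use the inequality $(1+x)/(1-x)\le9^x$ for $x\in[0,1/2]$. It holds because the logarithm of the left side is convex and the two sides agree at the endpoints.

**Lemma 3.** *If every $y_i\le\delta/2$, then $|B_y|\le3^{\sum_iy_i/\delta}$ on $\Gamma_\delta$.*

**Proof.** By (5),
$$\frac{|z-y_i|^2}{|z+y_i|^2}=\frac{|z|^2(1+y_i/\delta)+y_i^2}{|z|^2(1-y_i/\delta)+y_i^2}\le\frac{1+y_i/\delta}{1-y_i/\delta}\le9^{y_i/\delta}.$$
Multiply over $i$ and take square roots. ∎

**Lemma 4.** *Let $\psi$ be a real rational function with polynomial part $P$ and all finite poles strictly inside $\Gamma_\delta$. Suppose that $|\psi(z)|\le H|z|^2$ on $\Gamma_\delta$. Then $\psi-P$ is realized at a level $S\le4H\delta^2$ by a measure of mass at most $6H\delta^2$. Its only word without a $\star$ is $\circ$, which has mass at most $S$.*

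**Proof.** For $q\in(0,1]$, Cauchy's formula and the expansion of $1/(q-z)=1/((1-z)-p)$ give
$$\psi(q)-P(q)=\frac1{2\pi i}\oint_{\Gamma_\delta}\frac{\psi(z)}{q-z}\,dz=\sum_{j\ge0}\beta_jp^j,\qquad \beta_j=\frac1{2\pi i}\oint_{\Gamma_\delta}\frac{\psi(z)\,dz}{(1-z)^{j+1}}.$$
The $\beta_j$ are real, and
$$|\beta_j|\le E_j:=\frac H{2\pi}\oint_{\Gamma_\delta}\frac{|z|^2\,|dz|}{|1-z|^{j+1}}.$$
By (5), $|1-z|\ge1+|z|^2/(2\delta)$. Hence $E_j$ is nonincreasing, and
$$\sum_jE_j=\frac H{2\pi}\oint_{\Gamma_\delta}\frac{|z|^2\,|dz|}{|1-z|-1}\le2H\delta^2.$$
In particular, the series for $\psi-P$ extends to $q=0$ by continuity.

For each $j\ge0$, put mass $E_j-E_{j+1}$ on the word $\star^{j+1}$. Together these words contribute $F=\sum_jE_jp^j$ and $G=0$. Also put mass $E_j-\beta_j\ge0$ on $\circ\star^j$, which has $F=1-p^j$ and $G=1$. With $S=\sum_j(E_j-\beta_j)$, the totals are
$$F=S+\sum_j\beta_jp^j,\qquad G=S.$$
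We have $S\le2\sum_jE_j$. The total mass is $E_0+S$, and the mass on $\circ$ is $E_0-\beta_0\le S$. ∎

**Lemma 5.** *Let $y$ be a list in $(0,1/2]$ with $\sum_iy_i\le L$, and let $\psi$ be given by (2). Then:*

*(a) $|\psi|\le\Theta_y$ on $[0,1]$;*

*(b) $|\psi(z)|\le|z|^2$ on $\Gamma_1$;*

*(c) the coefficients of the polynomial part satisfy $\sum_d|\alpha_d|\le6$.*

**Proof.** We use $1/B_y(1)\le9^L$.

(a) For $q\le1/2$, we have $|\psi(q)|\le(3/4)^{32L}9^L|B_y(q)|\le\Theta_y(q)$. For $q\ge1/2$, each factor $\frac{q-y_i}{q+y_i}\cdot\frac{1+y_i}{1-y_i}$ lies in $[0,1]$ and is at most $3\frac{q-y_i}{q+y_i}$. The other factors in (2) are at most one.

(b) On $\Gamma_1$ we have $|z|\le2$ and $|1+z|=1$. By Lemma 3,
$$|\psi(z)|\le|z|^2\cdot2^L\cdot2^{-32L}\cdot3^L\cdot9^L\le|z|^2.$$

(c) Let $|z|=1$ and $x=1-\operatorname{Re}z$. Then
$$\Big|\frac{z-y_i}{z+y_i}\cdot\frac{1+y_i}{1-y_i}\Big|^2=\Big(1+\frac{2y_ix}{(1-y_i)^2}\Big)\Big(1+\frac{2y_ix}{|z+y_i|^2}\Big)\le(1+8y_ix)^2.$$
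Thus $|B_y(z)/B_y(1)|\le e^{8Lx}$. On the other hand, $|(1+z)/2|^{32L}=(1-x/2)^{16L}\le e^{-8Lx}$. Consequently $|\psi(z)|\le|L^{-1}\sum_{i<L}z^i|$ on the unit circle.

All finite poles lie inside the unit circle, so the $\alpha_d$ are the Fourier coefficients of $\psi$ with nonnegative index. Parseval's identity gives $\sum_d\alpha_d^2\le1/L$. There are $33L+2\le35L$ coefficients, so Cauchy–Schwarz gives $\sum_d|\alpha_d|\le\sqrt{35}$. ∎

**Lemma 6.** *For $\eta\in(0,1/2]$, there are $d$ satisfying (3) and $\lambda_0,\dots,\lambda_d\in[-2,2]$ such that every polynomial $g(\rho)=\sum_ig_i\rho^i$ of the form (4) obeys*
$$\Big|\sum_{i\le d}\lambda_ig_i-g(1-\eta)\Big|\le\eta.$$

**Proof.** If $u\ge N/16$, take $d=N$ and $\lambda_i=(1-\eta)^i$. Otherwise set
$$\gamma=\max\Big\{\frac1{2k},\sqrt{\frac uN}\Big\}\le\frac14,\qquad M=\Big\lceil\frac{30u}\gamma\Big\rceil,\qquad d=2M.$$
Both choices satisfy (3). In the second case, define
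$$\rho(s)=\frac\gamma{s+\gamma},\qquad\varphi(s)=1+s+s^2,\qquad s_0=\frac{\gamma\eta}{1-\eta}\le\frac14.$$
Then $\rho(s_0)=1-\eta$ and $\varphi(s_0)^M\ge e^{M\gamma\eta/2}\ge2/\eta$.

Let $\Sigma$ be the clockwise boundary of the half-disc $\{|s|\le1/2,\ \operatorname{Re}s\le0\}$. For a polynomial $g$, put
$$J(g)=\frac{\varphi(s_0)^{-M}}{2\pi i}\oint_\Sigma g(\rho(s))\,\varphi(s)^M\,\frac{2s_0}{s^2-s_0^2}\,ds.$$

We claim that $|g(\rho(s))\varphi(s)^M|\le1$ on $\Sigma$ whenever $g$ is a monomial $\rho^j$ or has the form (4). On the straight part, $s=ix$ with $|x|\le1/2$. There $|\rho|\le1$, $|1-\rho|\le1$ and $|\varphi|^2=1-x^2+x^4\le1$, so the claim holds.

On the arc, $|\rho|\le1$ and $|1-\rho|\le1/(1-2\gamma)$. Writing $x=2\operatorname{Re}s\in[-1,0]$, we also have
$$|\varphi|^2=\frac{13}{16}+\frac{5x}4+x^2\le\frac{13}{16}.$$
Only the factors $(1-h_n)(1-\rho)$ can exceed one in modulus. If $\gamma=1/(2k)$, they do not, because $h_n\ge1/k$. Otherwise $\gamma^2=u/N$, so $M\ge30\gamma N$ and
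$$|g\,\varphi^M|\le(1-2\gamma)^{-N}(13/16)^{M/2}\le e^{3\gamma N-M/10}\le1.$$
This proves the claim.

The integral of $\frac1{2\pi}\big|2s_0/(s^2-s_0^2)\big|$ is at most $1$ on the straight part and at most $2/3$ on the arc. Hence $|J(g)|\le2\varphi(s_0)^{-M}\le\eta$ for all these polynomials.

For $g=\rho^j$ with $j\ge2M$, the integrand is $O(|s|^{-2})$ at infinity, and its only pole outside $\Sigma$ is $s_0$. The residue theorem gives $J(\rho^j)=(1-\eta)^j$. Therefore the numbers
$$\lambda_j=(1-\eta)^j-\operatorname{Re}J(\rho^j)$$
vanish for $j\ge2M$ and lie in $[-2,2]$. By linearity, $\sum_{j\le d}\lambda_jg_j=g(1-\eta)-\operatorname{Re}J(g)$, which completes the proof. ∎
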